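# Safe Model-Based Meta Reinforcement Learning Is Almost Surely Complete: An Optimal Rate for All Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstraction-based meta reinforcement learning trains a finite library of Neural Network (NN) controllers before the task is known and composes them at runtime. The composed controller is safe, but it may give up initial states from which the task is solvable. For some systems it gives up all of them, however small the uncertainty in the learned model. We show that this failure has probability zero under a smooth Gaussian process prior on the model-error. For almost every model-error that leaves the dynamics locally invertible, any library and abstraction of accuracy $\delta$ solve each reach-avoid task wherever it can be solved with clearance $\epsilon$, except on a set of initial states of volume $O(\delta)$. One constant serves all tasks, and the rate is optimal. The comparison is with all input sequences of the true, undisturbed system, under the same input limits and deadline. No stability or controllability is assumed.

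## I. INTRODUCTION

Meta Reinforcement Learning (meta-RL) seeks agents that can perform tasks they were not trained for. Sun, Fatnassi, Santa Cruz and Shoukry [1] gave a version with formal guarantees, later extended to temporal logic in [2]. They learn the model-error by Gaussian Process (GP) regression, build a finite abstraction, and train local NNs for its transitions. When a task arrives, a selection algorithm returns a set of initial states and a composition of NNs that is safe on this set forever.

The value of this guarantee depends on the size of the returned set. The stated aim of [1] is a set close to the largest possible one, but the gap is not quantified there. The optimality theorem of [1] compares only controllers that the abstraction has already declared safe, and it replaces the fixed model-error by independent noise.

Bounding this gap is the completeness problem of abstraction-based control, which Liu [3] describes as open for general nonlinear systems. The existing answers need one of the following:

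- *Structure in the dynamics*, such as incremental stability [4], monotonicity [5], or local controllability along a solution [3]. Likewise, the viability kernel algorithm converges linearly under a shadowing assumption [6], and the comparison of approximate and exact controllability in [7] uses an inner-pair condition.
- *A weakened competitor*, which must solve the task despite an additional disturbance [8], [9].
- *A task that ends at the goal* [10], so that safety is needed for a finite time only.

The obstacle is that a trajectory can stay far from all obstacles forever, although no controller can keep it safe against an arbitrarily small disturbance.

In this paper, we prove completeness for almost every smooth, locally invertible system, with none of these restrictions. The lost volume is linear in the accuracy of the abstraction, simultaneously for all tasks. We also give a rule for deciding when to stop refining, and we show that neither the rate nor the words "almost every" can be improved.

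Averaging over the model-error is in the spirit of smoothed analysis [11]. The proof uses second-order tests for the end-point map [12] and a discrete-time counterpart of the generic corank-one property of singular trajectories [13]. Its central step is a shortcut argument, reminiscent of Mather's graph theorem [14], which finds one perturbation of the model that makes an entire infinite trajectory robust.

## II. PROBLEM FORMULATION

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\mathrm{vol}$ for Lebesgue outer measure. For $S\subseteq\mathbb R^n$, let $S_\epsilon=\{x: x+\epsilon\mathbb B\subseteq S\}$.

### B. Dynamical Model

Let $\mathcal X\subset\mathbb R^n$ be a compact box with nonempty interior, let $\mathcal U=[-1,1]^m$ with $m\ge1$, and let $\mathcal Z=\mathcal X\times\mathcal U$. The system is
$$x_{k+1}=F(x_k,u_k),\qquad F=f+g. \tag{1}$$
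The nominal model $f\in C^3(\mathcal Z,\mathbb R^n)$ is arbitrary. The model-error $g$ is drawn once and then stays fixed.

**Assumption II.1.** The model-error $g$ is a Gaussian random element of $C^3(\mathcal Z,\mathbb R^n)$ whose reproducing kernel Hilbert space $\mathcal H$ is dense in that space.

This covers independent outputs with a squared exponential kernel, or a Matérn kernel of smoothness greater than 3, at any positive amplitude. Indeed, these kernels have positive spectral density, so a compactly supported distribution that annihilates $\mathcal H$ has zero Fourier transform.

We call $F$ *locally invertible* if $\partial_xF$ is nonsingular on $\mathcal Z$, and we denote this event by $\mathcal I$. Every system obtained by sampling a smooth differential equation is locally invertible.

### C. Task and Specification

A task $\mathcal W$ consists of two arbitrary subsets of $\mathcal X$: the goal $\mathcal X_{\rm goal}$ and the obstacle-free set $\mathcal X_{\rm free}$. Given a deadline $H$, the specifications are
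$$\phi_{\rm safety}:\ x_k\in\mathcal X_{\rm free}\ \text{ for all }k\ge0,\qquad \phi_{\rm liveness}:\ x_T\in\mathcal X_{\rm goal}\ \text{ for some }0\le T\le H.$$
Let $\mathcal X^{\mathcal W,\epsilon}_{\max}$ be the set of initial states from which some input sequence makes (1) satisfy both specifications for the smaller sets $(\mathcal X_{\rm free})_\epsilon$ and $(\mathcal X_{\rm goal})_\epsilon$. Some clearance $\epsilon>0$ is unavoidable in a statement about all tasks, since a goal may be a single point.

### D. Main Problem

**Problem II.2.** Design a finite set of NNs $\mathfrak{NN}$, independent of the task, and a selection algorithm $\texttt{SEL}$. For each task $\mathcal W$, the algorithm must return a set $\mathcal X^{\mathcal W}_{\rm init}$ and an activation map $\Gamma^{\mathcal W}$, which selects a NN at each state, such that:

1. the composed controller satisfies $\phi_{\rm safety}\wedge\phi_{\rm liveness}$ from every state in $\mathcal X^{\mathcal W}_{\rm init}$;
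2. $\mathrm{vol}(\mathcal X^{\mathcal W,\epsilon}_{\max}\setminus\mathcal X^{\mathcal W}_{\rm init})$ is small, uniformly in $\mathcal W$.

## III. FRAMEWORK

### A. Abstract Model and Local NNs

Partition $\mathbb R^n$ into a grid of half-open boxes, called abstract states. Let $\mathbb X$ be the set of those contained in $\mathcal X$, and let $\mathbb P$ be a finite set of labels. Each pair $(q,\mathcal P)\in\mathbb X\times\mathbb P$ has a local network $\mathcal{NN}_{(q,\mathcal P)}:q\to\mathcal U$ and a set of abstract states $\mathrm{Next}(q,\mathcal P)$. We identify a set of abstract states with its union.

**Definition III.1.** Such an abstraction is *$\delta$-accurate* if the abstract states have diameter at most $\delta$ and, for all $q\in\mathbb X$ and $x\in q$:

- **(A1)** each $\mathrm{Next}(q,\mathcal P)$ contains $F(x,\mathcal{NN}_{(q,\mathcal P)}(x))$ and has diameter at most $2\delta$;
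- **(A2)** for each $u\in\mathcal U$, some label satisfies $\mathrm{Next}(q,\mathcal P)\subseteq F(x,u)+\delta\mathbb B$.

The construction of [1] has this form once its fixed bound on $g$ is replaced by a learned band $\|g-\mu_g\|_\infty\le e$ around the GP mean, as in [15]. We clip the NN outputs to $\mathcal U$ and let the controller space contain the constant controllers. With Lipschitz over-approximation of the reachable sets, $\delta=O(\delta_q+\delta_{\mathcal P}+e)$, where $\delta_q$ and $\delta_{\mathcal P}$ are the state and controller grid sizes. Our results do not depend on how the NNs are trained.

### B. The Selection Algorithm

For $\mathbb Y\subseteq\mathbb X$, let
$$\mathrm{pre}(\mathbb Y)=\{q\in\mathbb X:\mathrm{Next}(q,\mathcal P)\subseteq\mathbb Y\text{ for some }\mathcal P\}.$$
We keep the safety backtracking of [1] and follow it by the standard reachability recursion.

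**Algorithm 1:** $\texttt{SEL}(\mathcal W,\mathfrak{NN})$

1. Compute the largest set $\mathbb X_{\rm safe}$ of abstract states inside $\mathcal X_{\rm free}$ with $\mathbb X_{\rm safe}\subseteq\mathrm{pre}(\mathbb X_{\rm safe})$.
2. Set $\mathbb Y_0=\{q\in\mathbb X_{\rm safe}:q\subseteq\mathcal X_{\rm goal}\}$ and $\mathbb Y_{k+1}=\mathbb Y_0\cup(\mathbb X_{\rm safe}\cap\mathrm{pre}(\mathbb Y_k))$ for $k<H$.
3. On $\mathbb Y_{k+1}\setminus\mathbb Y_k$, let $\Gamma^{\mathcal W}$ select a label leading into $\mathbb Y_k$. On the rest of $\mathbb X_{\rm safe}$, let it select a label leading into $\mathbb X_{\rm safe}$.
4. Return $\mathcal X^{\mathcal W}_{\rm init}=\mathbb Y_H$ and $\Gamma^{\mathcal W}$.

## IV. THEORETICAL GUARANTEES

### A. Safety and Liveness Guarantee

**Theorem IV.1.** Under (A1), the composed controller satisfies $\phi_{\rm safety}\wedge\phi_{\rm liveness}$ from every state in $\mathcal X^{\mathcal W}_{\rm init}$.

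This is the usual soundness argument. The state never leaves $\mathbb X_{\rm safe}$, and the least $k$ for which it lies in $\mathbb Y_k$ decreases until it is zero.

### B. Almost-Sure Optimality Guarantee

Define
$$\mathrm{Loss}_{\epsilon,H}(\delta)=\sup\ \mathrm{vol}\big(\mathcal X^{\mathcal W,\epsilon}_{\max}\setminus\mathcal X^{\mathcal W}_{\rm init}\big),$$
where the supremum is over all tasks and all $\delta$-accurate abstractions of $F$. In particular, the task may be chosen with knowledge of $g$ and of the library. Our main result is the following.

**Theorem IV.2.** Let Assumption II.1 hold and fix $\epsilon>0$. There are random variables $C_H$, $H\in\mathbb N$, such that almost surely on $\mathcal I$ they are finite and
$$\mathrm{Loss}_{\epsilon,H}(\delta)\le C_H\,\delta\qquad\text{for all }0<\delta\le\epsilon/2. \tag{2}$$
Moreover, they are bounded in probability uniformly in the deadline:
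$$\lim_{\tau\to\infty}\ \sup_H\ \Pr(\mathcal I\cap\{C_H>\tau\})=0. \tag{3}$$

The proof, given in the appendix, has three parts.

1. Almost surely, every long enough piece of every trajectory can correct errors in at least a half-space of directions.
2. If two pieces pass near the same state with different half-spaces, splicing them gives a piece that can correct all errors. After such splices, the remaining half-spaces are described by a single vector field. A change of size $t$ in the model, built from this field, buys robustness of order $t$ for all time.
3. A solvable but fragile instance therefore lies close to a threshold in one of finitely many directions in $\mathcal H$. A covering argument shows that this is rare.

The constants come from compactness and are not explicit. The next result makes up for this in part.

### C. A Stopping Rule

Write $\mathcal X_\epsilon$ as a fixed finite union of closed boxes of diameter at most $\epsilon/4$. The *outline* of a task is the pair $(S',Y')$, where $S'$ and $Y'$ are the unions of the boxes that meet $(\mathcal X_{\rm free})_\epsilon$ and $(\mathcal X_{\rm goal})_\epsilon$, respectively. We call every pair of unions of these boxes an outline. There are finitely many.

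Given an outline, let $\mathcal W'$ be the task with free set $S'+\frac\epsilon2\mathbb B$ and goal $Y'+\frac\epsilon2\mathbb B$. Let $\mathrm{Out}$ be the union of the abstract states $q_0$ that start an infinite sequence $(q_k)$ in which every $q_k$ meets $S'$, some $q_T$ with $T\le H$ meets $Y'$, and every $q_{k+1}$ is at distance at most $\delta$ from some $\mathrm{Next}(q_k,\mathcal P)$. Put
$$\mathrm{Gap}=\max_{\text{outlines}}\mathrm{vol}(\mathrm{Out}\setminus\mathcal X^{\mathcal W'}_{\rm init}).$$
This number is obtained from the abstraction by finitely many graph searches.

**Corollary IV.3.** For a $\delta$-accurate abstraction with $\delta\le\epsilon/2$, every task satisfies $\mathrm{vol}(\mathcal X^{\mathcal W,\epsilon}_{\max}\setminus\mathcal X^{\mathcal W}_{\rm init})\le\mathrm{Gap}$. Almost surely on $\mathcal I$, $\mathrm{Gap}\to0$ along every sequence of abstractions with $\delta\to0$.

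Thus refining until Gap is below a given tolerance terminates almost surely on $\mathcal I$, with a library certified for all future tasks.

## V. RESULTS

We show by two examples that Theorem IV.2 is sharp. Take $n=m=1$, $\epsilon\le1/2$, and $\mathcal X=\mathcal X_{\rm free}=\mathcal X_{\rm goal}=[-2,2]$.

Use a fine grid and a fine net of constant controllers. Let $\mathrm{Next}(q,u)$ consist of the boxes that meet $F(q,u)+\frac\delta2\mathbb B$. This abstraction is $\delta$-accurate. It is also sound for the system $F+\delta/2$, as is any abstraction that allows for a model uncertainty of $\delta/2$ around $F$.

**The exceptional set is needed.** Let $F(x,u)=x+u^2$. Every state is an equilibrium for $u=0$, so $\mathcal X^{\mathcal W,\epsilon}_{\max}=\mathcal X_\epsilon$. Every trajectory of $F+\delta/2$ leaves $\mathcal X$. Hence $\mathcal X^{\mathcal W}_{\rm init}$ is empty for every $\delta>0$.

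**The rate is optimal.** Let $f(x,u)=2x+u^2$ and suppose $\|g\|_{C^1}\le1/20$. This event has positive probability and is contained in $\mathcal I$. The function $\min_uF(x,u)-x$ increases with slope between $1/2$ and $3/2$, and it vanishes at a point $x^*$ with $|x^*|\le1/20$.

Every $x\in[x^*-1/2,x^*]$ is an equilibrium for some input, so it lies in $\mathcal X^{\mathcal W,\epsilon}_{\max}$. Under $F+\delta/2$, a state $x\ge x^*-\delta/4$ increases by at least $\delta/8$ at each step. Hence $\mathrm{Loss}_{\epsilon,H}(\delta)\ge\delta/4$ for all $\delta\le\epsilon/2$.

## REFERENCES

[1] X. Sun, W. Fatnassi, U. Santa Cruz, and Y. Shoukry, "Provably safe model-based meta reinforcement learning: An abstraction-based approach," arXiv:2109.01255, 2021.

[2] X. Sun and Y. Shoukry, "Neurosymbolic motion and task planning for linear temporal logic tasks," arXiv:2210.05180, 2022.

[3] J. Liu, "Closing the gap between discrete abstractions and continuous control: Completeness via robustness and controllability," FORMATS, 2021.

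[4] G. Pola, A. Girard, and P. Tabuada, "Approximately bisimilar symbolic models for nonlinear control systems," *Automatica*, 2008.

[5] A. Saoud, A. Makdesi, M. Maghenem, A. Girard, and M. Arcak, "Complete abstractions of monotone control systems: From model-based to data-driven systems," arXiv:2608.06689, 2026.

[6] J. Rieger, "Shadowing and the viability kernel algorithm," *Appl. Math. Optim.*, 2009.

[7] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[8] J. Liu, "Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties," arXiv:1803.01387, 2018.

[9] Y. Li and J. Liu, "Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications," arXiv:1802.09082, 2018.

[10] G. Reissig and M. Rungger, "Symbolic optimal control," *IEEE Trans. Autom. Control*, 2019.

[11] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

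[12] A. Agrachev and Y. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[13] Y. Chitour, F. Jean, and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, 2008.

[14] J. Mather, "Action minimizing invariant measures for positive definite Lagrangian systems," *Math. Z.*, 1991.

[15] A. Lederer, J. Umlauft, and S. Hirche, "Uniform error bounds for Gaussian process regression with application to safe control," NeurIPS, 2019.

[16] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[17] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[18] V. Bogachev, *Gaussian Measures*. AMS, 1998.

## APPENDIX

Throughout, $\epsilon$ is fixed, $K=\mathcal X_\epsilon\times\mathcal U$, and $z_k=(x_k,u_k)$.

### A. Reduction to a Game with Disturbances

Given an outline, put $S=S'+\frac\epsilon4\mathbb B$ and $Y=Y'+\frac\epsilon4\mathbb B$. For a continuous system $G$, define
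$$\mathrm{Pre}(E)=\{x\in S: G(x,u)+\delta\mathbb B\subseteq E\text{ for some }u\in\mathcal U\},\qquad I=\bigcap_k\mathrm{Pre}^k(S),$$
$$R^0=I\cap Y,\qquad R^{k+1}=R^0\cup(I\cap\mathrm{Pre}(R^k)),\qquad R_\delta(G)=R^H.$$
Since $\mathcal U$ is compact, $I\subseteq\mathrm{Pre}(I)$ and the relation $x\in R_\delta(G)$ is closed in $(x,G)$. The set $R_\delta(G)$ shrinks as $\delta$ grows. By induction, it contains every state from which some strategy stays in $S$ forever and meets $Y$ by time $H$, against all additive disturbances of norm at most $\delta$.

The next lemma is the robust completeness argument of [8].

**Lemma A.1.** For a $\delta$-accurate abstraction with $\delta\le\epsilon/2$, every task with this outline satisfies $R_\delta(F)\subseteq\mathcal X^{\mathcal W}_{\rm init}$.

*Proof.* An abstract state that meets $S$ lies in $\mathcal X_{\rm free}$, and one that meets $Y$ lies in $\mathcal X_{\rm goal}$. If $q$ meets $\mathrm{Pre}(E)$, then (A2) gives a label with $\mathrm{Next}(q,\mathcal P)\subseteq E$. Hence the abstract states meeting $I$ belong to $\mathbb X_{\rm safe}$. By induction, those meeting $R^k$ belong to $\mathbb Y_k$. ∎

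### B. Local Geometry of Trajectories

Let $F$ be locally invertible. A *path* of length $N$ is an element $(z_0,\dots,z_{N-1},x_N)$ of $K^N\times\mathcal X_\epsilon$. The distance between two paths or trajectories of equal length is the largest distance between corresponding entries. The *defect* of a path is $\max_k\|x_{k+1}-F(z_k)\|$. A *segment* is a path with zero defect.

For a path, put
$$A_k=\partial_xF(z_k),\quad B_k=\partial_uF(z_k),\quad \Phi_k=A_{N-1}\cdots A_k,\quad Lv=\sum_{k<N}\Phi_{k+1}B_kv_k,$$
with $\Phi_N$ the identity. Let $\mathcal V$ be the space of input variations $v$ with $v_k=0$ whenever $u_k\in\partial\mathcal U$, and let $L^\circ=L|_{\mathcal V}$.

Suppose a segment has $\operatorname{rank}L^\circ=n-1$. Take $p\ne0$ orthogonal to the range of $L^\circ$ and put $p_k=\Phi_k^\top p$. For $v\in\ker L^\circ$, the second derivative of $p^\top x_N$ in the direction $v$ is
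$$Q(v)=\sum_{k<N}p_{k+1}^\top D^2F(z_k)\big[(\xi_k,v_k),(\xi_k,v_k)\big], \tag{4}$$
where $\xi_0=0$ and $\xi_{k+1}=A_k\xi_k+B_kv_k$.

We call a segment:

- *regular* if $\operatorname{rank}L=n$;
- *two-sided* if $\operatorname{rank}L^\circ=n$, or if $\operatorname{rank}L^\circ=n-1$ and $Q$ takes both signs;
- *one-sided* if $\operatorname{rank}L=\operatorname{rank}L^\circ=n-1$ and $Q$ is semidefinite and nonzero;
- *nondegenerate* if it has one of these three properties.

For a one-sided segment, choose the sign of $p$ so that $Q\le0$. We call $\nu_k=p_k/\|p_k\|$ its *normal* at time $k$.

**Lemma B.1.**

(a) Each of the properties regular, two-sided and nondegenerate passes from a subsegment to the whole segment. Each is open among segments of a given length.

(b) A nondegenerate subsegment of a one-sided segment is one-sided, with the same normals.

(c) The concatenation of two one-sided segments whose normals differ at the junction is two-sided.

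(d) If all segments of length $N$ are nondegenerate, the one-sided ones form a compact set $\Sigma_N$, on which the normals are continuous.

*Proof.* Consider a variation supported in a subsegment that ends at time $j$. Its image under $L$ is the invertible matrix $\Phi_j$ times its image for the subsegment. If this image vanishes, then $\xi_k=0$ for $k\ge j$, so the two forms (4) agree on it when the subsegment uses the covector $p_j$. This proves (b) and the first part of (a).

In (c), if the concatenation has $\operatorname{rank}L^\circ=n-1$, its covector at the junction is parallel to both normals. The normals are then opposite, so $Q$ takes both signs.

For openness, note that interior inputs remain interior under small changes, and that ranks cannot drop. Restrict the map $L$ of a nearby segment to the space $\mathcal V$ of the given one. If the rank stays $n-1$, the kernel and the annihilator of the range move continuously, so any nonzero value of $Q$ persists with its sign. This completes (a) and gives the continuity in (d). Finally, $\Sigma_N$ is the complement of the open set of regular or two-sided segments. ∎

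**Lemma B.2.** Let $\mathcal K$ be a compact set of segments of bounded length, and let $\beta,\kappa>0$. In each case below there is $\varrho>0$ such that the conclusion holds for all $\sigma\in\mathcal K$ and all $G$ with $\|G-F\|_{C^1}\le\varrho$.

(a) Suppose all members of $\mathcal K$ are two-sided. If $y,y'$ are within $\varrho$ of the first and last states of $\sigma$, then some trajectory of $G$ within $\beta$ of $\sigma$ leads from $y$ to $y'$.

(b) Suppose $\mathcal K=\Sigma_N$, as in Lemma B.1(d). Let a trajectory of $G$ within $\varrho$ of $\sigma$ lead from $y$ to $y'$. If $\|\omega\|\le\varrho$ and $\nu_N^\top\omega\le-\kappa\|\omega\|$, then some trajectory of $G$ within $\beta$ of $\sigma$ leads from $y$ to $y'+\omega$.

*Proof.* By a finite cover, with $\beta$ and $\kappa$ halved, it suffices to treat one $\sigma$. Let $\varphi(v)$ be the displacement of its last state when a small $v\in\mathcal V$ is added to its inputs. Let $\psi(v)$ be the corresponding displacement for $G$ started at $y$. Here the base inputs are those of $\sigma$ in (a), and those of the given trajectory in (b).

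Then $\psi(0)=0$, and $\psi\to\varphi$ in $C^1$ near zero, uniformly as $\varrho\to0$. In both cases we must solve $\psi(v)=\omega$ with $v$ small, where $\omega\to0$ as $\varrho\to0$. If $\operatorname{rank}L^\circ=n$, the inverse function theorem does this.

Otherwise, take $\|p\|=1$, a vector $v^*\in\ker L^\circ$ with $Q(v^*)<0$, and a right inverse $J$ of $L^\circ$ on $p^\perp$. The implicit function theorem gives $\gamma_\psi(\alpha,s)\in p^\perp$, vanishing at the origin, such that the $p^\perp$-component of $\psi(J\gamma_\psi+sv^*)$ is $\alpha$. It is defined on a neighborhood of the origin independent of $\psi$, and $\gamma_\psi\to\gamma_\varphi$ in $C^1$. Put $\chi_\psi(\alpha,s)=p^\top\psi(J\gamma_\psi+sv^*)$. Then
$$D\chi_\varphi(0,0)=0,\qquad \chi_\varphi(0,s)=\tfrac12Q(v^*)s^2+o(s^2).$$

Fix a small $s_1>0$ with $\chi_\varphi(0,s_1)<0$, and let $\alpha$ be the $p^\perp$-component of $\omega$. For small $\varrho$ we have $\chi_\psi(\alpha,s_1)<p^\top\omega$.

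In (b), we also have $\chi_\psi(\alpha,0)\ge-\kappa\|\alpha\|\ge p^\top\omega$ for small $\varrho$. In (a), a vector with $Q>0$ gives a second curve, which meets the first at $s=0$ and reaches a value above $p^\top\omega$. In both cases the intermediate value theorem gives the solution. ∎

### C. Almost Every System Is Nondegenerate

We call $F$ *nondegenerate* if, for some $\ell$, all its segments of length $\ell$ are nondegenerate.

**Proposition C.1.** Almost surely on $\mathcal I$, the system $F$ is nondegenerate.

*Proof.* We use three facts about semialgebraic sets [16]. They are finite unions of manifolds. Projection does not increase their dimension. Their dimension is at most that of a projection plus the largest dimension of a fiber.

*Step 1: a Bulinskaya-type lemma (cf. [17]).* For a tuple $\mathbf z$ of $N$ distinct points of $\mathcal Z$, let $j(\mathbf z)\in\mathbb R^D$ list the values and the first and second derivatives of $F$ at these points. Let $\mathcal S\subseteq\mathcal Z^N\times\mathbb R^D$ be semialgebraic, of codimension greater than $N(n+m)$. We claim that almost surely no such tuple has $(\mathbf z,j(\mathbf z))\in\mathcal S$.

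By Assumption II.1, $j(\mathbf z)$ is a nondegenerate Gaussian vector, so its density is bounded locally uniformly in $\mathbf z$. The part of $\mathcal S$ over distinct tuples is a countable union of compact pieces of manifolds of dimension at most $D-1$. Cover one piece by $O(r^{1-D})$ balls of radius $r$ centered on it. On the event that $\|F\|_{C^3}$ is below a given bound, $j$ is uniformly Lipschitz. Meeting the ball centered at $(\mathbf z,\mathbf y)$ then forces $\|j(\mathbf z)-\mathbf y\|=O(r)$, which has probability $O(r^D)$. A union bound and $r\to0$ prove the claim.

*Step 2: a degenerate trajectory.* Suppose $F$ is locally invertible and has degenerate segments of every length. By Lemma B.1(a) and a diagonal argument, there is an infinite trajectory in $K$ all of whose segments are degenerate.

Propagate covectors along it by $p_{k+1}=A_k^{-\top}p_k$. Let $\Pi$ be the space of $p_0$ with $p_{k+1}^\top B_k=0$ for all $k$. Define $\Pi^\circ\supseteq\Pi$ in the same way, using only the times with interior inputs. Both spaces are determined by a finite initial segment. Degeneracy gives $\Pi\ne0$ and one of two alternatives:
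$$\dim\Pi^\circ\ge2,\qquad\text{or}\qquad \Pi^\circ=\Pi\text{ is a line and }Q\equiv0\text{ on all long initial segments.} \tag{5}$$

Take a long initial segment. Let it contain $N$ distinct points $z^1,\dots,z^N$, of which $N^\circ$ have interior inputs. Its pattern of repetitions and boundary inputs is one of countably many. For each pattern, we show that the conditions above define a set $\mathcal S$ as in Step 1. We count conditions by choosing, in order, the points, the values of $F$, the matrices $A$, the covectors, the matrices $B$, and the second derivatives. We then subtract the number of covector parameters.

*Step 3: the condition $Q\equiv0$.* Given all the other data, this condition is linear in the second derivatives. Choose $b\in\mathbb R^n$ with $p_k^\top b\ne0$ throughout the segment. At each point $z^i$ with interior input, let the second derivative in the first input coordinate be $c_ib$, and let all other second derivatives vanish. If $z_k=z^{i(k)}$, then (4) becomes the diagonal form
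$$\sum_{k:\,u_k\notin\partial\mathcal U} c_{i(k)}\,(p_{k+1}^\top b)\,v_{k,1}^2.$$

A quadratic form on $\mathcal V$ that vanishes on a subspace of codimension $n-1$ has rank at most $2(n-1)$. So $Q\equiv0$ forces all but at most $2n$ of these terms to vanish. A linear space whose vectors all have at most $2n$ nonzero entries has dimension at most $2n$. Hence $Q\equiv0$ imposes at least $N^\circ-2n$ independent conditions. It also imposes at least one condition if a point with interior input occurs more than $2n$ times.

*Step 4: infinitely many distinct points.* Take the segment long enough that $N>4n$. The conditions are:

- $N-N^\circ$ from the boundary inputs;
- $(N-1)n$ from the equations $F(z_k)=x_{k+1}$;
- at least $mN-n$ from a nonzero covector in $\Pi$;
- at least $N^\circ-2n$ from (5), through a second covector or through Step 3.

Their total is at least $N(n+m)+N-4n>N(n+m)$.

*Step 5: finitely many distinct points.* Discard an initial part of the trajectory so that all $N$ remaining points recur infinitely often, and define $\Pi,\Pi^\circ$ for what remains. The dynamics now give $Nn$ conditions.

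If two of the points share a state, this gives $n$ more conditions. A covector in $\Pi$, taken up to scale, gives another $mN-(n-1)$. The total is $N(n+m)+1$.

Otherwise each point determines its successor, so the trajectory has period $N$. Then $\Pi$ is invariant under $(A_{N-1}\cdots A_0)^{-\top}$. Put $d=\dim\Pi$. The choice of $\Pi$ has $d(n-d)$ parameters, and invariance imposes the same number of conditions on $A_{N-1}$. There are also $dmN$ conditions on the matrices $B$. The total $Nn+dmN$ suffices if $d\ge2$. If $d=1$, we need one more condition. A boundary input supplies it. If there is none, then $\Pi^\circ=\Pi$, and (5) with Step 3 supplies it. ∎

### D. From a Trajectory to a Robust Strategy

**Proposition D.1.** Let $F$ be locally invertible and nondegenerate. There are $\rho,c,t_0,\Lambda>0$ with the following property.

Let $\|G-F\|_{C^1}\le\rho$, let $(x_k,u_k)_{k\ge0}$ be a trajectory of $G$ in $K$, and let $T\ge0$. Then there are $w\in\mathbb R^n$ and $h\in C^1(\mathcal Z,\mathbb R^n)$, with $\|w\|+\|h\|_{C^1}\le\Lambda$, such that for all $t\in(0,t_0]$ and $y_0\in x_0+tw+ct\mathbb B$, some strategy for
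$$y_{k+1}=(G+th)(y_k,v_k)+d_k,\qquad v_k\in\mathcal U,\quad\|d_k\|\le ct \tag{6}$$
ensures that:

1. every $y_k$ is within $\epsilon/4$ of some $x_j$;
2. some $y_k$ with $k\le T$ is within $\epsilon/4$ of $x_T$.

*Proof.* Let $\ell$ be the length in the definition of nondegeneracy. All paths below have length at most $5\ell$. The letter $C$ denotes constants that depend only on $F$ and $\ell$. In a smallness requirement, it denotes the largest of the finitely many that occur.

*Step 1: an auxiliary system.* We will choose $\eta\in(0,1)$, $\lambda\ge1$, and a smooth vector field $\Theta$ with $\|\Theta\|\le1$ and $\|D\Theta\|\le C/\eta$. We then set
$$h(x,u)=\Theta(G(x,u))+\lambda\,\partial_uF(x,u)\,u.$$
If $v\in\mathcal U$ and $\|\zeta\|\le\lambda t\le1$, then $(1-\lambda t)v+\zeta\in\mathcal U$. By Taylor's formula, applying this input in (6) gives
$$y_{k+1}=G(y_k,v_k)+t\Theta(G(y_k,v_k))+\partial_uF(y_k,v_k)\zeta_k+d'_k, \tag{7}$$
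where $\|d'_k\|\le ct+C\lambda t\rho+C\lambda^2t^2/\eta$. Our constants will make this at most $2ct$. It therefore suffices to control (7), with inputs $v_k\in\mathcal U$ and $\|\zeta_k\|\le\lambda t$.

We need one estimate. Let $(\bar y_k,v_k)$ be a trajectory of $G$ within $\beta'\le\epsilon/2$ of a path of length $N$, whose matrices are $\Phi_k$ and $L$. Run (7) with the same $v_k$ from $\bar y_0+\Delta$. Suppose $\|\Delta\|,\|\zeta_k\|\le\mu t$ with $\mu\ge1$. For small $t$, linearizing each step gives $\|y_k-\bar y_k\|\le C\mu t$ and
$$\Big\|y_N-\bar y_N-\Phi_0\Delta-t\sum_{k=1}^N\Phi_k\Theta(\bar y_k)-L\zeta\Big\|\le Ct\big(\mu(\beta'+\rho)+c+\mu^2t/\eta\big). \tag{8}$$

*Step 2: the constants.* They are chosen in the following order, independently of $G$, the trajectory and $T$.

(i) Let $M\ge1$ bound all $\|\Phi_k\|$. Put $a=1/(4M)$ and $\kappa=1/(4(\ell M+1))$. Choose $c\le1$ with $Cc\le a/4$.

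(ii) Let $\mathcal K_1$ be the set of segments that contain a concatenation of two members of $\Sigma_\ell$ whose normals at the junction have inner product at most $1/2$. By Lemma B.1, it is compact and its members are two-sided. Lemma B.2(a), with tolerance $\epsilon/16$, gives a radius $\rho_1\le\epsilon/16$.

Choose $\eta$ so that a path is within $\rho_1/2$ of $\mathcal K_1$ whenever it has the following property:

> (∗) Its defect is at most $2\eta$, and it contains two consecutive subpaths within $2\eta$ of $\sigma,\sigma'\in\Sigma_\ell$, respectively, where $\nu_\ell(\sigma)^\top\nu_0(\sigma')\le1/2$.

Such an $\eta$ exists by compactness, since every limit of such paths as $\eta\to0$ lies in $\mathcal K_1$.

(iii) Choose $\beta\le\epsilon/16$ with $C\beta/\eta\le a/4$. Lemma B.2(b), applied to $\Sigma_\ell$, $\beta$ and $\kappa$, gives a radius $\rho_0$. Put $\theta=\min(\eta,\beta,\rho_0)$.

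(iv) The segments of length $3\ell$ at distance at least $\theta/2$ from $\Sigma_{3\ell}$ form a compact set. It is covered by the open sets of regular and of two-sided segments, so it is the union of a compact set of each kind. Let $\mathcal K_2$ consist of the segments of length $3\ell$ or $4\ell$ that begin with a member of the two-sided part. Lemma B.2(a), with tolerance $\epsilon/16$, gives a radius $\rho_2\le\epsilon/16$.

Call a path *steerable* if it is within $\rho_i/2$ of $\mathcal K_i$ for $i=1$ or $i=2$. There is $\lambda_0$ such that the following holds for all small $\rho$:

> (∗∗) Suppose a path has length $3\ell$ or $4\ell$ and defect at most $\rho$, and its first $3\ell$ steps are farther than $\theta$ from $\Sigma_{3\ell}$. Then it is steerable, or its map $L$ has a right inverse of norm at most $\lambda_0$.

Indeed, counterexamples with $\rho\to0$ and $\lambda_0\to\infty$ would accumulate at a segment that is regular or lies in $\mathcal K_2$, which is impossible. Put $\lambda=1+\lambda_0(4\ell+1)M$.

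(v) Choose $\rho\le\frac12\min(\eta,\rho_0,\rho_1,\rho_2)$ so that (∗∗) holds and $C\lambda\rho\le\min(a/4,c/2)$. Finally, choose $t_0$ small enough for the finitely many requirements on $t$ in this proof.

*Step 3: free and rigid indices.* A *route* from an index $r\ge0$ to an index $b\ge1$ is a path of length at most $5\ell$ of the form
$$(z_{r\ell},\dots,z_{i-1},\ z_j,\dots,z_{b\ell-1},\ x_{b\ell}),\qquad r\ell<i,\quad j<b\ell,$$
whose splice $(i,j)$ satisfies
$$i>T\qquad\text{or}\qquad i\le j\le T. \tag{9}$$
The choice $i=j$, which means no splice, always satisfies (9). A route is *passable* if it is steerable, or if $i=j$ and its map $L$ has a right inverse of norm at most $\lambda_0$.

Call $r$ *free* if, for some $b$, there are passable routes from $r$ to both $b$ and $b+1$. Call $r\ge1$ *rigid* if $r-1$ is not free. Call $r$ *usable* if it is free or rigid. Of any two consecutive indices, at least one is usable.

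Let $r$ be rigid. The piece of the trajectory from time $(r-1)\ell$ to time $(r+2)\ell$ is within $\theta$ of some $\sigma^r\in\Sigma_{3\ell}$. Otherwise (∗∗) would make the unspliced routes from $r-1$ to $r+2$ and $r+3$ passable. Fix such a $\sigma^r$. Call the times $k\in(r\ell,(r+1)\ell]$ rigid, and let $n_k$ be the normal of $\sigma^r$ at the position corresponding to $k$.

*Step 4: the normals are consistent.* We claim that rigid times $i,j$ satisfy
$$\|x_i-x_j\|\le\eta\quad\Longrightarrow\quad n_i^\top n_j>1/2. \tag{10}$$

Suppose a pair violates (10). If its later time exceeds $T$, call that time $i$. Otherwise call the earlier time $i$. In either case, (9) holds.

Let $r$ be the rigid index with $i\in(r\ell,(r+1)\ell]$, and let $b$ be the least index with $b\ell\ge j+\ell$. Consider the routes from $r-1$ to $b$ and to $b+1$ with splice $(i,j)$. They have length at most $5\ell$ and defect at most $\eta+\rho$. By Lemma B.1(b), their $\ell$ steps before and after the splice are within $\theta+\eta$ of members of $\Sigma_\ell$, whose normals at the splice are $n_i$ and $n_j$. So both routes satisfy (∗) and are steerable. Then $r-1$ is free, which contradicts the rigidity of $r$.

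Now take a smooth partition of unity $\{\pi_s\}$ on $\mathbb R^n$ with supports of diameter at most $\eta$ and $\sum_s\|D\pi_s\|\le C/\eta$. Whenever the support of $\pi_s$ contains a state $x_k$ with $k$ rigid, choose one such time $k(s)$. Define $\Theta=\sum_s\pi_s\,n_{k(s)}$, where the sum is over these $s$. This field has the bounds required in Step 1, and (10) gives
$$n_k^\top\Theta(x_k)\ge1/2\qquad\text{for every rigid time }k. \tag{11}$$

*Step 5: the strategy.* Suppose the state of (7) is $x_{r\ell}+\Delta$, where $r$ is usable and $\|\Delta\|\le at$. We give a finite sequence of inputs that restores this situation at a usable index.

If $r$ is free, take a passable route to a usable index. There are two cases.

- *The route is steerable.* For small $t$, Lemma B.2(a) applies to the system $G+t\,\Theta\circ G$. It gives inputs that lead exactly to the last state of the route. Apply them with $\zeta=0$. The disturbances add an error of at most $Cct\le at$.
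- *The route is unspliced and $L$ has a right inverse of norm at most $\lambda_0$.* Apply the inputs of the route, and choose $\zeta$ with
$$L\zeta=-\Phi_0\Delta-t\sum_k\Phi_k\Theta(x_{r\ell+k}),\qquad\|\zeta\|\le\lambda t.$$
By (8) with $\beta'=0$ and $\mu=\lambda$, the final error is at most $at$.

If $r$ is not free, then both $r$ and $r+1$ are rigid. Let $\sigma\in\Sigma_\ell$ be the middle third of $\sigma^r$. Using its matrices and normals, put
$$\omega=-\Phi_0\Delta-t\sum_{k=1}^{\ell}\Phi_k\Theta(x_{r\ell+k}).$$
Each $\Phi_k^\top\nu_\ell$ is a positive multiple of $n_{r\ell+k}$, and the multiple is 1 for $k=\ell$. Hence (11) gives
$$\nu_\ell^\top\omega\le Mat-t/2=-t/4\le-\kappa\|\omega\|,$$
where we used $\|\omega\|\le(\ell M+1)t$.

By Lemma B.2(b), a trajectory $(\bar y_k,v_k)$ of $G$ within $\beta$ of $\sigma$ leads from $x_{r\ell}$ to $x_{(r+1)\ell}+\omega$. Apply its inputs with $\zeta=0$. Since $\|\bar y_k-x_{r\ell+k}\|\le2\beta$, estimate (8) with $\mu=1$ shows that the final distance to $x_{(r+1)\ell}$ is at most
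$$Ct(\beta/\eta+\rho+c+t/\eta)\le at.$$

To start, pick a usable $r\in\{1,2\}$. Using the matrices of the first $r\ell$ steps, define
$$w=-\Phi_0^{-1}\sum_{k=1}^{r\ell}\Phi_k\Theta(x_k).$$
Apply $u_0,\dots,u_{r\ell-1}$ with $\zeta=0$. By (8), the error at time $r\ell$ is at most $at$. Neither $w$ nor $h$ depends on $t$, and $\|w\|+\|h\|_{C^1}\le C(\lambda+1/\eta)=:\Lambda$.

*Step 6: safety and the deadline.* Every move stays within $\epsilon/4$ of the route or piece of trajectory that it follows. This gives the first conclusion.

The time index being followed starts at zero and increases by one at each step, except that a splice replaces $i$ by $j$. By (9), until this index equals $T$, it increases strictly and cannot skip $T$. It therefore equals $T$ after at most $T$ steps. This gives the second conclusion. ∎

### E. Proof of Theorem IV.2

Proposition D.1 assigns a $C^1$-neighborhood $\mathcal N$ to each locally invertible, nondegenerate system. Since $C^3(\mathcal Z,\mathbb R^n)$ is separable, countably many of these neighborhoods cover all such systems. By Proposition C.1, their union contains $F$ almost surely on $\mathcal I$. Fix one of them, with its constants $c,t_0,\Lambda$.

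*Step 1: finitely many directions.* By the Arzelà–Ascoli theorem and the density of $\mathcal H$, there are finitely many pairs $(w_j,h_j)\in\mathbb R^n\times(\mathcal H\setminus\{0\})$ with the following property. Whenever $\|w\|+\|h\|_{C^1}\le\Lambda$, some $j$ satisfies $\|w-w_j\|\le c$ and $\|h-h_j\|_\infty\le c/2$.

For an outline and an index $j$, define
$$\mathrm{Bad}_\delta(G)=\big\{x\in\mathcal X\setminus R_\delta(G):\ x+tw_j\in R_{ct/2}(G+th_j)\text{ for all }t\in(0,t_0]\big\}.$$
This relation is Borel in $(x,G)$ and increases with $\delta$. Hence
$$Z(G)=\sup_{\delta>0}\ \mathrm{vol}(\mathrm{Bad}_\delta(G))/\delta$$
is measurable.

Let $F\in\mathcal N$ and $x\in\mathcal X^{\mathcal W,\epsilon}_{\max}\setminus\mathcal X^{\mathcal W}_{\rm init}$. Lemma A.1 gives $x\notin R_\delta(F)$ for the outline of $\mathcal W$. Apply Proposition D.1 to a trajectory that solves the task from $x$ with clearance $\epsilon$, and treat $t(h_j-h)$ as part of the disturbance. It shows that $x\in\mathrm{Bad}_\delta(F)$ for some $j$. So (2) holds on $\mathcal N$ with $C_H=\sum Z(F)$, where the finite sum is over outlines and indices $j$.

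*Step 2: a maximal inequality.* Fix an outline and an index $j$. Since $h_j\in\mathcal H$, we can write $g=g^\perp+sh_j$, where $s$ is a real Gaussian variable of variance $\|h_j\|_{\mathcal H}^{-2}$, independent of $g^\perp$ [18]. Condition on $g^\perp$ and put $G_s=f+g^\perp+sh_j$.

Let $J$ be an interval of length $t_0$, and let $E=\{s\in J:Z(G_s)>\tau\}$. For each $s\in E$, choose $\delta(s)$ with $\mathrm{vol}(\mathrm{Bad}_{\delta(s)}(G_s))>\tau\delta(s)$. These numbers are bounded by $\mathrm{vol}(\mathcal X)/\tau$. The Vitali covering lemma gives countably many $s_i\in E$, with $\delta_i=\delta(s_i)$, such that the intervals $[s_i-2\delta_i/c,\ s_i+2\delta_i/c]$ are disjoint and their fivefold enlargements cover $E$.

Suppose $s_i<s_k$, and put $t=s_k-s_i$. Then $2\delta_k/c<t\le t_0$. For $x\in\mathrm{Bad}_{\delta_i}(G_{s_i})$, we get
$$x+tw_j\in R_{ct/2}(G_{s_k})\subseteq R_{\delta_k}(G_{s_k}),$$
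so $x+tw_j\notin\mathrm{Bad}_{\delta_k}(G_{s_k})$. The sets $\mathrm{Bad}_{\delta_i}(G_{s_i})-s_iw_j$ are therefore pairwise disjoint.

They all lie in $\mathcal X-Jw_j$, whose volume $V$ does not depend on the position of $J$. Hence $\tau\sum_i\delta_i\le V$, and $E$ has length at most $20V/(c\tau)$.

Tile $\mathbb R$ by intervals of length $t_0$. The maxima of the density of $s$ on these intervals have a finite sum. Summing over the tiles and integrating over $g^\perp$ gives
$$\Pr(Z(F)>\tau)\le C'/\tau, \tag{12}$$
where $C'$ does not depend on $H$.

*Step 3: conclusion.* Enumerate the neighborhoods, and define $C_H$ using the first one that contains $F$. Set $C_H=\infty$ if there is none. The numbers of outlines and of directions do not depend on $H$. So for each $i$, (12) gives a constant $C'_i$, independent of $H$, with
$$\Pr(\mathcal I\cap\{C_H>\tau\})\le\Pr\big(\mathcal I\cap\{F\notin\mathcal N_1\cup\dots\cup\mathcal N_i\}\big)+C'_i/\tau.$$
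Letting $\tau\to\infty$ and then $i\to\infty$ proves (3), and hence the almost sure finiteness of every $C_H$ on $\mathcal I$. ∎

### F. Proof of Corollary IV.3

Take the outline of a task $\mathcal W$. By (A2), $\mathcal X^{\mathcal W,\epsilon}_{\max}\subseteq\mathrm{Out}$. The free set and goal of $\mathcal W'$ are contained in those of $\mathcal W$, so $\mathcal X^{\mathcal W'}_{\rm init}\subseteq\mathcal X^{\mathcal W}_{\rm init}$. This proves the first statement.

Now let $\delta\to0$ along a sequence of abstractions, and fix an outline. By (A1), each sequence $(q_k)$ in the definition of Out gives states $x_k\in q_k\cap S'$ and inputs $u_k$ with $\|x_{k+1}-F(x_k,u_k)\|\le4\delta$. By compactness, a point that lies in infinitely many of the sets Out starts an exact trajectory that stays in $S'$ and meets $Y'$ by time $H$. Such a point belongs to $\mathcal X^{\mathcal W',\epsilon/2}_{\max}$.

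Dominated convergence gives $\mathrm{vol}(\mathrm{Out}\setminus\mathcal X^{\mathcal W',\epsilon/2}_{\max})\to0$. Theorem IV.2, with clearance $\epsilon/2$, gives $\mathrm{vol}(\mathcal X^{\mathcal W',\epsilon/2}_{\max}\setminus\mathcal X^{\mathcal W'}_{\rm init})\to0$ almost surely on $\mathcal I$. Since there are finitely many outlines, $\mathrm{Gap}\to0$. ∎
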